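# Convex Minimization from Gradients Alone Needs Nearly Quadratic Memory or Superpolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that minimize a smooth, strongly convex function on $\mathbb R^n$ from exact gradients, without function values, and that carry a bounded number of bits between queries. Discretizations of accelerated mirror descent are of this kind. Fix $\delta\in(0,1)$, and let the condition number $\kappa$ lie between a fixed power of $n$ and $2^n$. We prove that every such method, even a randomized one, with $n^{2-\delta}$ bits of memory needs $n^{\Omega(\delta\log\log_n\kappa)}$ gradients to reach constant accuracy, unless the coordinates of its queries or output have that many binary digits. Thus, with $n^{2-\delta}$ bits of memory and polynomial precision, polynomially many gradients suffice exactly when $\kappa$ is polynomial in $n$. To our knowledge, earlier memory–query lower bounds for convex minimization, which do allow function values, are polynomial in $n$.

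## 1 Introduction

Many optimization methods are obtained by discretizing a dynamical system driven by the vector field $\nabla f$. The accelerated mirror descent of Krichene et al. [2015],

$$\dot Z=-\tfrac tr\nabla f(X),\qquad \dot X=\tfrac rt\big(\nabla\psi^*(Z)-X\big),$$

is a typical example. Its state consists of a few vectors, and it sees $f$ only through its gradient. Both properties survive discretization and the gradient and speed restart rules. Krichene et al. ask what such dynamics achieve under strong convexity, and what restarting can add.

For condition number $\kappa$, the known guarantees for these methods are polynomial in $\kappa$. Cutting-plane methods need only $O(n\log\kappa)$ gradients [Nemirovski and Yudin, 1983], but they store about $n^2$ numbers. Could a better mirror operator, restart rule or discretization, or an entirely different dynamics with a small state, need only $\mathrm{poly}(n,\log\kappa)$ gradients? We show that none can, as long as its queries have polynomially many digits.

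Woodworth and Srebro [2019] asked the corresponding question for an oracle that also returns function values. Marsden et al. [2022] proved that optimal query complexity requires superlinear memory. This was strengthened by Blanchard et al. [2023], Chen and Peng [2023], and Menart et al. [2026]. The query lower bounds in this line of work are polynomial in $n$, so they leave room for an efficient method with small memory.

Superpolynomial bounds are known for feasibility problems with a separation oracle [Blanchard, 2024, Yu and Blanchard, 2026]. The oracle of Blanchard [2024] changes during the run, and that paper points out that its bounds do not carry over to optimization.

We prove a superpolynomial bound for the exact gradient of a fixed, infinitely differentiable, strongly convex function. It answers Question 2 of Woodworth and Srebro in the negative for methods that use no function values and have polynomial precision. It does not settle the question for methods that use function values.

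The main difficulty is that a fixed function can be probed repeatedly. Finite differences of the gradient around a stored point give access to a Hessian, and linear systems can be solved in very little memory [Wiedemann, 1986, Liu et al., 2025]. The proof has three ingredients.

1. We construct a random matrix with a large kernel, in which $n/\mathrm{polylog}(n)$ adaptive matrix–vector products are exponentially unlikely to find approximate kernel vectors.
2. We superpose such matrices at widely separated scales, and add a rough random vector field. This field hides each matrix from all finite differences except those nearly in the kernels of the larger ones.
3. The resulting field is not a gradient. We show that it nevertheless agrees with the gradient of a convex function at all the points that the method is likely to query.

The recursion over nested time blocks follows Blanchard [2024], and the use of kernel vectors follows Marsden et al. [2022]. The union bound over memory states goes back to Borodin and Cook [1982]. Gaussian conditioning for matrix–vector queries, and its connection with polynomials, appear in Braverman et al. [2020] and Chewi et al. [2023]. Objectives with separated scales were studied by Kelner et al. [2022]. The third ingredient is a quantitative, randomized form of the idea behind the Lusin theorem for gradients of Alberti [1991].

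Section 2 states the result. Section 3 gives the construction and derives the theorem from three lemmas, which are proved in Sections 4 to 6.

## 2 Gradient methods with bounded memory

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\mathcal F(\kappa)$ be the set of $C^\infty$ functions on $\mathbb R^n$ such that

$$I\preceq\nabla^2f\preceq\kappa I,\qquad |\nabla f(0)|\le1 .$$

The minimizer of such a function lies in the unit ball. A method *succeeds* if its output $\hat x$ satisfies $f(\hat x)-f^\star\le1/20$, where $f^\star=\min f$.

A deterministic *gradient method with memory $M$ and precision $B$* has states $s_t\in\{0,1\}^M$, with $s_1$ fixed. It runs as

$$x_t=\mathrm{query}_t(s_t),\qquad s_{t+1}=\mathrm{update}_t\big(s_t,\nabla f(x_t)\big),$$

and its output is a function of its last state. The queries and the output lie in the grid

$$\mathcal G_B=\{x\in2^{-B}\mathbb Z^n:\ \|x\|_\infty\le2^B\}.$$

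The gradients are exact. The maps are arbitrary measurable maps, so computation between queries is free. A randomized method is a probability distribution over deterministic ones, so random bits may be reread and do not count as memory.

**Theorem 1.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $n\ge3$, $M\ge n$ and $D\ge1$ be integers such that*

$$R=\Big\lfloor\frac{n}{C_1(D\ln n)^2\sqrt M}\Big\rfloor\ge2,$$

*and let $\kappa=n^{C_010^D}$. For every randomized gradient method with memory $M$ and precision $n^D$ that makes fewer than $R^D$ queries, there is an $f\in\mathcal F(\kappa)$ on which it succeeds with probability at most $1/10$.*

**Corollary 1.** *Fix $\delta\in(0,1)$ and let $n$ be large enough in terms of $\delta$. Let $n^{10C_0}\le\kappa\le2^n$, and put $D=\lfloor\log_{10}(\log_n\kappa/C_0)\rfloor$. A gradient method with memory at most $n^{2-\delta}$ and precision at most $n^D$ that succeeds with probability greater than $1/10$ on every $f\in\mathcal F(\kappa)$ makes at least $n^{\delta D/3}$ queries.*

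*Proof.* Here $D\le\log_{10}n$, so $R\ge n^{\delta/3}$ for $M=\lfloor n^{2-\delta}\rfloor$. The classes $\mathcal F(\kappa)$ increase with $\kappa$. ∎

Both the number of queries and the permitted precision are superpolynomial as soon as $\kappa=n^{\omega(1)}$. This threshold is sharp. The map $\Psi(x)=x-\nabla f(x)/\kappa$ is a $(1-1/\kappa)$-contraction. Iterating it, with rounding to $O(\log(n\kappa))$ digits, succeeds with $O(\kappa\log 2\kappa)$ queries and $O(n\log(n\kappa))$ bits.

**Corollary 2.** *With the same parameters, memory and precision, the bound of Corollary 1 holds for each of the following problems.*

*(i) Minimize a $1$-Lipschitz convex function on the unit ball to accuracy $1/(40\kappa)$, given subgradients but no function values.*

*(ii) Given an evaluation oracle for a Euclidean $(1-1/\kappa)$-contraction $\Psi$ of $\mathbb R^n$ with its fixed point in the unit ball, find $x$ with $|\Psi(x)-x|\le1/(4\kappa)$.*

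*Proof.* For (i), use $f/(2\kappa)$. For (ii), use the map $\Psi$ above, and note that $|\nabla f(x)|\le1/4$ implies $f(x)-f^\star\le1/32$. ∎

Problem (ii) has no objective function, so there the oracle is the usual one.

## 3 A hard vector field

Fix the parameters of Theorem 1, and put $Q=n^D$ and $\mathcal G=\mathcal G_Q$. We write $X\lesssim Y$ if $X\le Q^cY$ for an absolute constant $c$.

The construction uses two small numbers, $a=Q^{-c_1}$ and $\eta=Q^{-c_2}$. The exponents implicit in $\lesssim$ never depend on $c_1$ or $c_2$. We choose $c_1$ large, then $c_2$ large, and set $C_0=4c_2$. Finally we choose $C_1$ large. Since $R\ge2$ forces $n\ge C_1$, we may assume throughout that $n$ is large.

### 3.1 One level

Let

$$m=\Big\lfloor\frac{n}{(400D\ln n)^2}\Big\rfloor,\qquad \rho=\frac1{48}\sqrt{\frac mn},\qquad \lambda_j=(1-\rho/2)^j,$$

and let $J$ be the least integer with $\lambda_J\le n^{-2}$. Then $J\le200\sqrt{n/m}\,\ln n$. For $C_1$ large enough,

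$$Jm\le\frac n{2D},\qquad m\ge8R\sqrt M\ge16\sqrt n. \tag{1}$$

Let $\Lambda$ be the diagonal matrix in which each of $\lambda_0,\dots,\lambda_{J-1}$ is repeated $m$ times. Let $G$ be a standard Gaussian $Jm\times n$ matrix, and put

$$W=\Lambda^{1/2}G/(3\sqrt n),\qquad \tau=n^{-452}.$$

A *product query* at $s\in\mathbb R^n$ returns $Ws$ and $W^\top Ws$.

**Lemma 1.** *Let $S$ be the span of at most $m/4$ adaptive, possibly randomized, product queries. For every integer $q\ge1$,*

$$\Pr\big(\|G\|\le3\sqrt n\ \text{ and }\ W|_S\text{ has at least $q$ singular values}\le\tau\big)\le e^{-qm}.$$

### 3.2 Superposing the levels

Let $W_1,\dots,W_D$ be independent copies of $W$, built from $G_1,\dots,G_D$. Define

$$\alpha_{D+1}=\eta,\qquad\alpha_k=\alpha_{k+1}^9,\qquad h_k=\eta/\alpha_k\qquad(1\le k\le D),$$

$$A_kx=\big(x,\ \sqrt{h_1}W_1x,\ \dots,\ \sqrt{h_{k-1}}W_{k-1}x\big),\qquad A=A_{D+1},\qquad H=2A^\top A.$$

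The matrix $A$ maps into $\mathbb R^{n'}$ with $n'\le2n$, and $|Av|\ge|v|$ for all $v$.

A vector $v$ is *$k$-deep* if $\alpha_k|A_kv|\le|v|$. A $(k+1)$-deep vector is also $k$-deep.

For a finite set $X\subset\mathbb R^n$, let $\operatorname{rank}_k(X)$ be the least dimension of a subspace $V$ such that

$$\operatorname{dist}(v,V)\le\frac{\alpha_k^2}{n}|v|$$

for every $k$-deep difference $v$ of two points of $X\cup\{0\}$. A difference involves only two points. Adding subspaces therefore gives, for $s\ge2$,

$$\operatorname{rank}_k(X_1\cup\dots\cup X_s)\le\sum_{i<j}\operatorname{rank}_k(X_i\cup X_j). \tag{2}$$

### 3.3 The rough perturbation

Let $p=Q^{-4}$. Fix a $C^\infty$ function $\chi:\mathbb R^{n'}\to[0,1]$ with compact support in $(0,1)^{n'}$, equal to $1$ on $[p,1-p]^{n'}$. Taking a product of one-dimensional cutoffs, we have $\|\nabla^i\chi\|\lesssim1$ for $i\le3$.

The *scales* are the numbers $\ell=2^j$ with $j$ an integer and $|j|\le2Q$. Put

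$$\gamma_\ell(w)=\ell^2\int\chi(y)\chi(y+w/\ell)\,dy,\qquad\gamma=\sum_\ell\gamma_\ell .$$

Each $\gamma_\ell$ is even and positive definite, vanishes for $|w|\ge\ell\sqrt{n'}$, and satisfies

$$\|\nabla^i\gamma_\ell\|\lesssim\ell^{2-i}\qquad(i=1,2,3). \tag{3}$$

Let $\zeta:\mathbb R^{n'}\to\mathbb R^n$ be a centered Gaussian field, independent of the $G_k$, whose coordinates are independent with covariance $\gamma(z-z')$. Fix a unit vector $b$. For $x\in\mathcal G$, define

$$e(x)=a\big(\zeta(Ax)-\zeta(0)\big),\qquad F(x)=Hx-b+e(x). \tag{4}$$

For a suitable absolute constant $c_0$, we call the instance *good* if the following conditions hold.

- **(G1)** $\|G_k\|\le3\sqrt n$ for all $k$.
- **(G2)** $|e(x)-e(x')|\le aQ^{c_0}|A(x-x')|$ for all $x,x'\in\mathcal G$.
- **(G3)** The projection $x^\circ$ of $b$ on $\bigcap_k\ker W_k$ satisfies $|x^\circ|^2\ge0.45$.

The instance is good with probability at least $0.99$. Indeed, (G1) fails with probability at most $De^{-n/2}$ [Davidson and Szarek, 2001]. By (3), each coordinate of $\zeta(z)-\zeta(z')$ has variance $\lesssim|z-z'|^2$. Since $\ln|\mathcal G|\lesssim1$, a Gaussian tail bound and a union bound give (G2). The common kernel is a uniformly random subspace of dimension at least $n/2$, so $|x^\circ|^2$ has mean at least $1/2$ and variance $O(1/n)$. This gives (G3).

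Under (G1) we have $\|W_k\|\le1$. Since $D9^D\le4\cdot10^D$,

$$2I\preceq H\preceq4h_1I\preceq\tfrac\kappa2I .$$

Also $\kappa\le2^Q$ for large $n$. Hence, under (G1),

$$2^{-Q}\le|A(x-x')|\le2^{2Q}\qquad\text{for distinct }x,x'\in\mathcal G. \tag{5}$$

The next lemma says that the rank drops sharply from one level to the next. It assumes no bound on memory.

**Lemma 2.** *Let $1\le k\le D$ and $q\ge1$. Fix a deterministic strategy that makes at most $2Q$ adaptive queries to $F$, and let $X\subset\mathcal G$ be its set of queries. Then*

$$\Pr\big(\text{good},\ \operatorname{rank}_k(X)\le m/8,\ \operatorname{rank}_{k+1}(X)\ge q\big)\le2e^{-qm}.$$

The last lemma replaces $F$ by a gradient.

**Lemma 3.** *For every good instance there is a random $f\in\mathcal F(\kappa)$ that always satisfies*

$$\big|f(x)-|Ax|^2+\langle b,x\rangle\big|\le|Ax|^2/20\qquad(x\in\mathbb R^n), \tag{6}$$

*and such that $\Pr(\nabla f(x)\ne F(x))\le1/(100Q)$ for each $x\in\mathcal G$.*

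### 3.4 Proof of Theorem 1

Consider first a deterministic method, and run it with $F$ in place of $\nabla f$. Count its output as a last query, and pad the run to $R^D\le Q$ queries. For $1\le k\le D+1$, divide the run into consecutive *$k$-blocks* of $R^{k-1}$ queries.

Put $q=\lceil3M/m\rceil$. Then $3\le q\le4M/m$, and (1) gives

$$2R^2q\le m/8. \tag{7}$$

Two distinct $(k+1)$-blocks and two memory states define a strategy: run each block from its assigned state. Apply Lemma 2 at level $k$ to all these strategies, for all $k<D$. Apply it also to the whole run, at level $D$ and with $1$ in place of $q$. The total probability of the events in these applications is at most

$$2DQ^24^Me^{-3M}+2e^{-m}\le0.01,$$

because $M\ge n$ and $D\le n^{1/4}$. Assume that the instance is good and that none of these events occurs.

We claim that for $k\le D$, the queries of any two $k$-blocks have $\operatorname{rank}_k$ less than $q$. For $k=1$ there are only two queries, so the rank is at most $2$. Suppose that the claim holds for some $k<D$. Two $(k+1)$-blocks consist of $2R$ $k$-blocks, so by (2) and (7) their queries have $\operatorname{rank}_k$ at most $m/8$. These are the queries of one of the strategies above, namely the one assigned the actual memory states. Their $\operatorname{rank}_{k+1}$ is therefore less than $q$, which proves the claim.

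By (2) and (7) again, the whole run has $\operatorname{rank}_D$ at most $m/8$. Hence its $\operatorname{rank}_{D+1}$ is zero. In particular, the output satisfies

$$\hat x=0\qquad\text{or}\qquad|A\hat x|>|\hat x|/\eta. \tag{8}$$

Now draw $f$ as in Lemma 3. The run against $F$ does not depend on this draw. With probability at least $0.99$ we have $\nabla f=F$ at all of its queries, and then the run against $\nabla f$ is identical.

Since $|Ax^\circ|=|x^\circ|$, (6) and (G3) give

$$f^\star\le f(x^\circ/2)\le\big(\tfrac{21}{80}-\tfrac12\big)|x^\circ|^2\le-\tfrac1{10}.$$

Success would therefore imply $\frac{19}{20}|A\hat x|^2-|\hat x|\le f(\hat x)\le-\frac1{20}$. Then $|\hat x|\ge1/20$ and $\frac{19}{20}|A\hat x|^2\le|\hat x|\le20|\hat x|^2$, which contradicts (8).

Conditioning on a good instance, we obtain a distribution on $\mathcal F(\kappa)$ under which every deterministic method fails with probability at least $0.97$. Averaging over the method's randomness proves the theorem. ∎

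## 4 Proof of Lemma 1

Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, and let $\nu_i(X)=\sigma_1(X)\cdots\sigma_i(X)$. Recall that $\nu_i$ is submultiplicative, and that $\nu_i(X^{-1})=\nu_{N-i}(X)/|\det X|$ for an invertible $N\times N$ matrix.

Put $N=\lfloor m/4\rfloor$ and $r=64q$. We may assume $q\le N$. We first prove an auxiliary lemma.

**Lemma 4.** *Let $\Xi$ be a standard Gaussian $m\times N$ matrix, with pseudo-inverse $\Xi^+$. With probability at least $1-2e^{-2qm}$, fewer than $r$ singular values of $\Xi^+$ exceed $4/\sqrt m$, and $\nu_i(\Xi^+)\le n^r$ for all $i\le\min(r,N)$.*

*Proof.* The first assertion is trivial if $r>N$. Otherwise, let $\varphi(\Xi)$ be the minimum of $\|\Xi V\|_{\rm F}$ over $N\times r$ matrices $V$ with orthonormal columns. This function is $1$-Lipschitz for the Frobenius norm. By Gordon's bound $\mathbb E\,\sigma_N(\Xi)\ge\sqrt m-\sqrt N$ [Davidson and Szarek, 2001], its mean is at least $\sqrt{rm}/2$. If the first assertion fails, then $\varphi\le\sqrt{rm}/4$. By Gaussian concentration, this has probability at most $e^{-rm/32}=e^{-2qm}$.

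By Gram–Schmidt, a principal minor of $(\Xi^\top\Xi)^{-1}$ is a product of reciprocals of independent chi-square variables, each with $d\ge3m/4$ degrees of freedom. The moment of order $m/4$ of such a reciprocal is

$$2^{-m/4}\,\Gamma(d/2-m/4)/\Gamma(d/2)\le1 .$$

There are at most $n^r$ principal minors of order between $1$ and $r$. By Markov's inequality, all of them are at most $n^q$, except with probability $n^{r-qm/4}\le e^{-2qm}$. In that case $\nu_i(\Xi^+)^2$ is at most the sum of the principal minors of order $i$, which is at most $n^{r+q}\le n^{2r}$. ∎

*Proof of Lemma 1.* Enlarging $S$ cannot decrease the number of singular values that are at most $\tau$. So we may assume that there are exactly $N$ queries $s_1,\dots,s_N$, and that they are orthonormal.

**A triangular representation.** Query $t$ reveals $u_t=Gs_t$ and $G^\top\Lambda u_t$. Let $Y_t=\operatorname{span}\{\Lambda u_i:i<t\}$. Before query $t$, the matrix $G$ is known on $s_1,\dots,s_{t-1}$, and $G^\top$ is known on $Y_t$. All the observations are adaptively chosen linear functions of $G$, so the complementary block of $G$ is conditionally standard Gaussian. Thus, given the past, the projection of $u_t$ on $Y_t^\perp$ is standard Gaussian in $Y_t^\perp$.

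Add to this projection an independent standard Gaussian vector in $Y_t$, and call the sum $\xi_t$. The $\xi_t$ are independent standard Gaussian vectors, and $u_t-\xi_t\in Y_t$. In matrix form,

$$U=\Xi+\Lambda UE,$$

where $E$ is a strictly upper triangular $N\times N$ matrix. Let $U_j$ and $\Xi_j$ be the blocks of $m$ rows associated with $\lambda_j$. Then

$$U_j=\Xi_jP(\lambda_j),\qquad P(\lambda)=(I-\lambda E)^{-1}. \tag{9}$$

Lemma 4 holds for all the $\Xi_j$, except with probability $2Je^{-2qm}\le e^{-qm}$. Assume that it does, and that the event in Lemma 1 occurs. We derive a contradiction.

Since $\|\Lambda^{-1/2}\|\le n$, there is an $N\times q$ matrix $V$ with orthonormal columns such that $\|UV\|\le3n^{3/2}\tau$. Define

$$\pi(\lambda)=\det\big(V^\top P(\lambda)V\big).$$

As $\det(I-\lambda E)=1$, Jacobi's identity expresses $\pi$ as a complementary minor of $I-\lambda E$ in an orthonormal basis extending $V$. So $\pi$ is a polynomial of degree at most $N$, and $\pi(0)=1$.

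**Bounding $\pi$ near $\lambda_j$.** Fix $j$ and write $P=P(\lambda_j)$. By (9), $P=\Xi_j^+U_j$, and $\|U_j\|\le3\sqrt n$. Lemma 4 gives

$$\sigma_i(P)\le12\sqrt{n/m}=\frac1{4\rho}\ \ (i\ge r),\qquad\prod_{i<r}\big(1+\sigma_i(P)\big)\le(6\sqrt n)^rn^r\le n^{2r}, \tag{10}$$

and also $\nu_q(PV)\le n^r(3n^{3/2}\tau)^q$.

For complex $\epsilon$,

$$P\big(\lambda_j(1+\epsilon)\big)=K(\epsilon)^{-1}P,\qquad K(\epsilon)=I+\epsilon(I-P).$$

The matrix $K(\epsilon)$ is triangular with unit diagonal, so its determinant is $1$.

Split the singular value decomposition as $P=P_0+P_1$, where $P_1$ contains the terms of index less than $r$. For $|\epsilon|\le\rho$, the matrix $K_0=I+\epsilon(I-P_0)$ satisfies $\|K_0^{-1}\|\le2$. Moreover,

$$K=K_0(I+Z),\qquad Z=-\epsilon K_0^{-1}P_1 .$$

By Weyl's inequality, $\sigma_i(I+Z)\le1+\sigma_i(Z)\le1+\sigma_i(P_1)$. So (10) gives $\nu_i(I+Z)\le n^{2r}$ for every $i$.

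The function $\det(I+Z)=1/\det K_0$ is holomorphic and has no zeros on $|\epsilon|\le\rho$. Hence $2r\ln n-\ln|\det(I+Z)|$ is harmonic and nonnegative there, with value $2r\ln n$ at the origin. By Harnack's inequality, it is at most $6r\ln n$ for $|\epsilon|\le\rho/2$.

On this smaller disc we thus have $|\det(I+Z)|\ge n^{-4r}$, so $\nu_q(K^{-1})\le2^qn^{6r}$. Therefore

$$\big|\pi(\lambda_j(1+\epsilon))\big|\le\nu_q(K^{-1})\,\nu_q(PV)\le n^{7r}(6n^{3/2}\tau)^q\le n^{-q}.$$

**Extrapolating to zero.** These discs contain the intervals $[\lambda_{j+1},\lambda_j]$, which cover $[n^{-2},1]$. By the extremal property of Chebyshev polynomials,

$$1=|\pi(0)|\le\Big(\frac{1+1/n}{1-1/n}\Big)^N\max_{[n^{-2},1]}|\pi|\le e^3n^{-q}<1,$$

a contradiction. ∎

## 5 Proof of Lemma 2

We simulate the answers of $F$ using few product queries to $W_k$. Two auxiliary lemmas control the error of the simulation.

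Let $z_0,\dots,z_t\in\mathbb R^{n'}$, with $t\le2Q$, have pairwise distances in $[2^{-Q},2^{2Q}]$. Fix a minimum spanning tree of these points and orient its edges. Let $r_{ij}=|z_j-z_i|$. Let $\Sigma$ be the covariance matrix of the variables

$$\big(\zeta_1(z_j)-\zeta_1(z_i)\big)/r_{ij},$$

indexed by the edges $ij$ of the tree. Given other points $\tilde z_i$, define $\tilde\Sigma$ in the same way, with the same tree and the same denominators.

**Lemma 5.** *We have $\|\Sigma^{-1}\|\lesssim1$. If $|(z_j-z_i)-(\tilde z_j-\tilde z_i)|\le\eta r_{ij}$ for all $i,j$, then $\|\Sigma-\tilde\Sigma\|\lesssim\sqrt\eta$.*

*Proof.* Write a combination of the edge variables, with coefficients $\beta_{ij}$, as $\sum_sw_s\zeta_1(z_s)$. Fix an edge $ij$. Removing it splits the tree into two parts at distance at least $r_{ij}$ from each other. The $w_s$ in either part sum to $\pm\beta_{ij}/r_{ij}$.

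Choose a scale with $\ell\sqrt{n'}<r_{ij}\le2\ell\sqrt{n'}$. The variance of the combination is at least

$$\ell^2\int_{[0,1)^{n'}}\sum_{c\in\mathbb Z^{n'}}\Big(\sum_sw_s\,\chi(y+z_s/\ell-c)\Big)^2dy .$$

For a set of $y$ of measure at least $1-2pn'(t+1)\ge1/2$, every point $y+z_s/\ell$ lies in a cube $c+[p,1-p]^{n'}$. No such cube meets both parts. For these $y$, Cauchy–Schwarz shows that the integrand is at least $(\beta_{ij}/r_{ij})^2/(t+1)$.

The variance is therefore at least $\beta_{ij}^2/(8n'(t+1))$. This holds for every edge, which proves the first assertion.

For the second assertion, take two edges with edge vectors $u,v$, where $|u|\ge|v|$. Let $w$ be the difference of their initial points. Scale $\ell$ contributes to the unnormalized covariance the amount

$$
\begin{aligned}
g_\ell&=\gamma_\ell(w+u-v)-\gamma_\ell(w+u)-\gamma_\ell(w-v)+\gamma_\ell(w)\\
&=-\int_0^1\!\!\int_0^1\nabla^2\gamma_\ell(w+su-s'v)[u,v]\,ds\,ds' .
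\end{aligned}
$$

The corresponding amount $\tilde g_\ell$ is obtained by changing each of $u,v,w$ by at most $\eta$ times its norm. There are three cases.

- If $\ell\le\sqrt\eta\,|u|$, the first expression and (3) give $|g_\ell|+|\tilde g_\ell|\lesssim\ell|v|\le\sqrt\eta\,|u||v|$.
- If $|w|>4|u|+2\ell\sqrt{n'}$, then $g_\ell=\tilde g_\ell=0$.
- Otherwise, the argument of $\nabla^2\gamma_\ell$ moves by at most $\eta(|w|+2|u|)\lesssim\sqrt\eta\,\ell$. The second expression and (3) give $|g_\ell-\tilde g_\ell|\lesssim\sqrt\eta\,|u||v|$.

Sum over the $4Q+1$ scales and divide by $|u||v|$. This bounds each entry of $\Sigma-\tilde\Sigma$, a matrix of size at most $2Q$. ∎

Let $x_0=0,x_1,\dots,x_t$ be distinct points of $\mathcal G$. Let $\tilde A$ be any matrix of the same shape as $A$ whose top block is $I$. Denote by $p_{\tilde A}(y_1,\dots,y_t)$ the Gaussian density of $(F(x_1),\dots,F(x_t))$ when $\tilde A$ and $\tilde H=2\tilde A^\top\tilde A$ are used in (4). This density exists, because the smallest scale contributes independent variables at distinct grid points.

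**Lemma 6.** *Assume (G1) and $t\le2Q$. Suppose that every difference $v=x_j-x_i$ satisfies*

$$|(A-\tilde A)v|\le\eta|Av|,\qquad|(H-\tilde H)v|\le2\eta|Av|. \tag{11}$$

*Suppose also that the residuals $e_0=0$ and $e_i=y_i-Hx_i+b$ satisfy*

$$|e_j-e_i|\le aQ^{c_0}|A(x_j-x_i)|\qquad\text{for all }i,j. \tag{12}$$

*Then $|\ln p_A(y_1,\dots,y_t)-\ln p_{\tilde A}(y_1,\dots,y_t)|\le1/(8Q)$.*

*Proof.* By (5) and (11), Lemma 5 applies to $z_i=Ax_i$ and $\tilde z_i=\tilde Ax_i$. In both densities, make the same invertible affine change of variables

$$\theta_{ij}=(e_j-e_i)/(ar_{ij}),$$

indexed by the edges of the tree.

Under $A$, the vector $\theta$ is centered with covariance $\Sigma\otimes I_n$. Under $\tilde A$, its covariance is $\tilde\Sigma\otimes I_n$, and by (11) its mean has norm $\lesssim\eta/a$. At the given point, $|\theta|\lesssim1$ by (12).

For large $c_2$, Lemma 5 gives

$$\|\tilde\Sigma^{-1}\|\lesssim1,\qquad\|\Sigma^{-1}-\tilde\Sigma^{-1}\|\lesssim\sqrt\eta,\qquad|\ln\det(\Sigma^{-1}\tilde\Sigma)|\lesssim\sqrt\eta .$$

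The two log-densities therefore differ by $\lesssim\sqrt\eta+\eta/a$. This is at most $1/(8Q)$ once $c_2$ is large enough. ∎

*Proof of Lemma 2.* We discard repeated queries and queries at $x_0=0$, whose answers are known. Put $N_0=\lfloor m/8\rfloor$.

Let $\mathcal B$ be the event that (G1) holds, that the transcript satisfies (12), that $\operatorname{rank}_k(X)\le N_0$, and that $\operatorname{rank}_{k+1}(X)\ge q$. It contains the event in the lemma, and it is determined by the matrices and the transcript.

**A subspace built during the run.** Start with $S=\{0\}$. When $x_t$ is queried, examine the differences $v=x_t-x_i$, $i<t$, in order. Add $v$ to $S$ if it is $k$-deep, if $\operatorname{dist}(v,S)>\alpha_k|v|$, and if $\dim S<2N_0$. Call the result $S_t$. This rule uses only the queries and $W_1,\dots,W_{k-1}$.

On $\mathcal B$, the dimension never reaches $2N_0$. Otherwise the $2N_0$ added vectors, once normalized, would span a volume greater than $\alpha_k^{2N_0}$. They all lie within $\alpha_k^2/n$ of a subspace of dimension at most $N_0$. So the $N_0$ largest singular values of their matrix are at most $\sqrt{2N_0}$, and the others are at most $\sqrt{2N_0}\,\alpha_k^2/n$. The volume is then at most $(2N_0\alpha_k^2/n)^{N_0}\le\alpha_k^{2N_0}$, a contradiction.

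Consequently, on $\mathcal B$, every $k$-deep difference $v$ of $x_0,\dots,x_t$ satisfies

$$\operatorname{dist}(v,S_t)\le\alpha_k|v|. \tag{13}$$

A difference that is not $k$-deep has $|v|<\alpha_k|Av|$. In both cases,

$$\operatorname{dist}(v,S_t)\le\alpha_k|Av|. \tag{14}$$

**On $\mathcal B$, the restriction of $W_k$ to the final subspace $S$ has at least $q$ singular values at most $\tau$.** Let $V\subset S$ be spanned by the right singular vectors whose singular values are at most $\tau$. Let $v$ be a $(k+1)$-deep difference, normalized to $|v|=1$. Since $h_k\ge\alpha_{k+1}^{-8}$,

$$|W_kv|\le\frac1{\alpha_{k+1}\sqrt{h_k}}\le\alpha_{k+1}^3 .$$

By (13), there is $s\in S$ with $|v-s|\le\alpha_k$. Taking $c_2$ so large that $\eta\le\tau/(3n)$, we get

$$\operatorname{dist}(v,V)\le\alpha_k+\frac{|W_ks|}\tau\le\frac{3\alpha_{k+1}^3}\tau\le\frac{\alpha_{k+1}^2}n .$$

Hence $\dim V\ge\operatorname{rank}_{k+1}(X)\ge q$.

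**The simulation.** Consider a second experiment, in which the matrices have the same distribution. A simulator knows $W_j$ for $j\ne k$. It runs the strategy, builds $S_t$ by the rule above, and makes one product query to $W_k$ for each added vector.

Let $\Pi_t$ be the orthogonal projection on $W_kS_t$. The simulator knows $\Pi_tW_k$, because it knows $W_ks$ and $W_k^\top W_ks$ for all $s\in S_t$. Let $\tilde A_t$ be obtained from $A$ by replacing $W_k$ with $\Pi_tW_k$. The simulator draws its answer $y_t$ from the conditional density

$$p_{\tilde A_t}(y_1,\dots,y_t)\,/\,p_{\tilde A_t}(y_1,\dots,y_{t-1}). \tag{15}$$

This is a randomized procedure with at most $m/4$ product queries. By the previous step and Lemma 1, $\mathcal B$ has probability at most $e^{-qm}$ in the simulation.

**Comparing the experiments.** In the real experiment, given the matrices and the earlier answers, $y_t$ has the density (15) with $A$ in place of $\tilde A_t$.

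On $\mathcal B$, the matrices $(I-\Pi_t)W_k$ and $W_k^\top(I-\Pi_t)W_k$ have norm at most $1$ and vanish on $S_t$. Since $h_k\ge1$ and $h_k\alpha_k=\eta$, (14) implies (11) for $\tilde A_t$. Lemma 6 then applies to both the numerator and the denominator of (15).

There are at most $2Q$ answers. So at every point of $\mathcal B$, the real density is at most $e^{2Q\cdot2/(8Q)}<2$ times the simulated density. The real probability of $\mathcal B$ is therefore at most $2e^{-qm}$. ∎

## 6 Proof of Lemma 3

Draw $\omega$ uniformly from $[0,2^{2Q})^{n'}$. At each scale $\ell$, partition $\mathbb R^{n'}$ into the cells

$$C=\omega+\ell\big(c+[0,1)^{n'}\big),\qquad c\in\mathbb Z^{n'},$$

and put $\chi_C(z)=\chi((z-\omega)/\ell-c)$. These partitions are nested. The *core* of $C$ is the open cube $\omega+\ell(c+(p,1-p)^{n'})$, on which $\chi_C=1$.

For each cell that meets $A\mathcal G$, choose $x_C\in\mathcal G$ with $Ax_C\in C$, taking $x_C=0$ if $0\in C$. At the largest scale, set $v_C=e(x_C)$. At the other scales, set $v_C=e(x_C)-e(x_{C'})$, where $C'$ is the parent of $C$. By (G2) and (5), $|v_C|\lesssim a\ell$. Define

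$$\Phi(x)=\sum_C\chi_C(Ax)\,\langle v_C,x-x_C\rangle,\qquad f(x)=|Ax|^2-\langle b,x\rangle+\Phi(x).$$

The sum is finite, so $f$ is $C^\infty$. The cells containing $0$ have $v_C=0$, so $\Phi(0)=0$ and $\nabla\Phi(0)=0$.

**The Hessian.** At a given $x$, at most one cell of each scale contributes to $\nabla^2\Phi(x)$. For this cell, $|x-x_C|\le|A(x-x_C)|\le\ell\sqrt{n'}$. The second derivative of its term in a direction $u$ is bounded in absolute value by

$$\frac{\|\nabla^2\chi\|}{\ell^2}|Au|^2\,|v_C|\,\ell\sqrt{n'}+\frac{2\|\nabla\chi\|}{\ell}|Au|\,|v_C|\,|u|\ \lesssim\ a|Au|^2 .$$

Summing over the scales and taking $c_1$ large, we obtain

$$|\nabla^2\Phi(x)[u,u]|\le|Au|^2/10 .$$

Thus $0.95H\preceq\nabla^2f\preceq1.05H$ and $\nabla f(0)=-b$, so $f\in\mathcal F(\kappa)$. Taylor's formula at the origin gives (6).

**The gradient on the grid.** Fix $x\in\mathcal G$. The point $Ax$ lies in the core of its cell at every scale, except with probability at most

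$$2pn'(4Q+1)\le20/Q^2\le1/(100Q).$$

When it does, the cutoffs are constant near $Ax$, and $\nabla\Phi(x)=\sum_{C\ni Ax}v_C$. This sum telescopes to $e(x_C)$, where $C$ is the smallest cell containing $Ax$. That cell has diameter less than $2^{-Q}$, so $x_C=x$ by (5). Hence $\nabla f(x)=Hx-b+e(x)=F(x)$. ∎

## 7 Conclusion

Among methods that use gradients only and have polynomial precision, a query complexity of $\mathrm{poly}(n,\log\kappa)$ requires $n^{2-o(1)}$ bits of memory. No choice of mirror operator, averaging rule, discretization or gradient-based restart avoids this, even for functions whose Hessian stays within five percent of a fixed matrix.

Both restrictions are used in the proof. Exact function values can reveal that the observed field is not conservative, and so may lead a method to the thin layers outside the cores. Queries of unlimited precision can resolve the Hessian below the smallest scale. We make no claim about either setting, and we do not prove that the exponent $\log\log_n\kappa$ is optimal.
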